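# First-order methods have optimal depth for saddle-point optimization and planning, unless time collapses to space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sequential steps are needed to find an approximate saddle point when the algorithm may read the whole problem description and use polynomially many processors. Oracle lower bounds do not apply in this model. We show that the classical iteration counts of first-order methods are nevertheless optimal in their exponents, under a qualitative hypothesis from complexity theory. Improving the exponent for smooth convex-concave games, or for games with linearly growing gradients, would imply EXP = PSPACE. We then apply the approach to tabular average-reward Markov decision processes with bias span $H$. Finding an $\varepsilon$-optimal policy in depth $(H/\varepsilon)^{1-c}$, up to polylogarithmic factors, would place EXP inside quasi-polynomial space. The same consequence follows from improving on discounted value iteration, on Sherman's method for box-simplex games, or on Nesterov's method. Randomized algorithms imply the corresponding collapses for circuits.

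## 1 Introduction

We study the number of sequential steps needed to solve $\min_x\max_y f(x,y)$ approximately, for convex-concave $f$. The standard algorithms are first-order methods. Each of their iterations parallelizes well, and extra processors can average out gradient noise. The iterations themselves run one after another, however, and their number grows polynomially with the inverse accuracy and the scale of the solution. We ask whether this cost belongs to the problems or only to the methods.

As a concrete case, take the problem that motivated Neu and Okolo (2024): planning in an average-reward Markov decision process (MDP) through the Lagrangian
$$\mathcal L(v,\mu)=\langle\mu,\ r+Pv-Ev\rangle .$$
The scale of the solution is the bias span $H$, which may be huge. Its statistical cost is now understood, even when $H$ is unknown and memory is limited (Zurek and Chen, 2025; 2026). On the computational side, anchored value iteration takes $O(H/\varepsilon)$ sweeps, which is optimal among methods that combine Bellman updates linearly (Lee and Ryu, 2025).

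This lower bound says little about other algorithms. Its hard instances are Markov chains without decisions, which linear algebra solves in polylogarithmic depth (Csanky, 1976). The same objection applies to the quadratics of Nesterov (2004) and the bilinear games of Ouyang and Xu (2021). One could therefore hope that Newton steps, preconditioning or policy evaluation would reduce the number of rounds to $\sqrt{H/\varepsilon}$, or even to a polylogarithm.

We prove that any polynomial improvement in any row of the following table would collapse time to space.

| Problem | Iteration count $\tau$ | Attained by | Our result |
|---|---|---|---|
| Smooth convex-concave games | $LR^2/\varepsilon$ | Nemirovski (2004) | Theorem 3.1 |
| Sub-bilinear games | $1/\varepsilon^2$ | Neu and Okolo (2024) | Theorem 3.2 |
| Smooth convex minimization | $\sqrt{LR^2/\varepsilon}$ | Nesterov (2004) | Theorem 3.4 |
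| Average-reward MDPs | $H/\varepsilon$ | Lee and Ryu (2025) | Theorem 4.1 |
| Discounted MDPs | $1/(1-\gamma)$ | value iteration | Corollary 4.2 |
| Box-simplex games | $1/\varepsilon$ | Sherman (2017) | Corollary 4.2 |

The algorithms are unrestricted apart from doing polynomial work. The hypothesis mentions neither optimization nor any particular exponent. Some hypothesis is needed, since all six problems have polylogarithmic depth if P = NC.

The proof has two parts. First, we encode any Boolean circuit of depth $D$ as an instance with $\tau\approx D$. The obvious convex relaxation doubles the error at every gate and so needs accuracy $2^{-D}$. We use error-correcting codes to lose only $O(1/D)$ per layer, while preserving convexity and constant smoothness. Second, a faster solver is itself a circuit, so the encoding can be applied to it again. Repeating this turns a small gain in the exponent into an almost exponential reduction in depth.

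The closest earlier results are of three kinds. Parallel oracle lower bounds (Nemirovski, 1994; Bubeck et al., 2019; Diakonikolas and Guzmán, 2020) are unconditional, but they hide random vectors that a description of the instance would reveal. The P-completeness of MDPs (Papadimitriou and Tsitsiklis, 1987) concerns explicit inputs, but relies on exponentially small gaps. Kalai, Raz and Regev (2016) use no-signaling proofs to show that approximating linear programs is hard for small space, without determining a convergence rate. To our knowledge, the exponents in the table were not known to be optimal outside restricted models.

**Notations.** We write $t_+=\max\{t,0\}$, applied entrywise to vectors. Logarithms are binary. The letter $N$ denotes the length of an instance in bits.

## 2 Preliminaries

All circuits are Boolean with fan-in two, and inputs count as gates.

**Definition 2.1 (parallel algorithm).** A parallel algorithm is a family of circuits, one for each $N$ and each value of the numerical parameters $\varepsilon,L,H,\dots$. The size is polynomial in $N$, the parameters and their reciprocals. A circuit may use random bits, and must output a valid solution, written in binary, with probability at least $2/3$. The algorithm is *uniform* if it is deterministic and its circuits can be printed in space polylogarithmic in their size.

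**Definition 2.2 (acceleration).** An acceleration of a problem with iteration count $\tau$ is a parallel algorithm of depth $O(\tau^{1-c}\log^{O(1)}N)$ for some constant $c\in(0,1)$.

**Definition 2.3 (collapse).** Let $\ell$ denote input length. An algorithm *forces a strong collapse* if its existence implies both of the following:

- Every function with polynomial-size circuits has circuits of depth $\log^{O(1)}\ell$.
- If the algorithm is uniform, then EXP = PSPACE.

It *forces a weak collapse* if the same holds with depth $(\log\ell)^{O(\log\log\ell)}$ and with $\mathrm{EXP}\subseteq\mathrm{DSPACE}(\ell^{O(\log\ell)})$.

Our hypothesis is that these collapses do not occur. All our results go through one kind of reduction.

**Definition 2.4 (embedding).** A problem *embeds circuits* if, for every circuit $C$ with at most $2^n$ gates ($n\ge2$) and depth $D\geq1$, there are instances $I(\xi)$, one for each input $\xi$, such that:

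1. They share their length $N\le 2^{O(n\log(Dn))}$ and their numerical parameters. The parameters and their reciprocals are at most $2^{O(n)}$, and $\tau\le Dn^{O(1)}$.
2. One circuit maps $\xi$ to $I(\xi)$, and another maps any valid solution of $I(\xi)$ to $C(\xi)$.
3. Both circuits have size $(2^nN)^{O(1)}$ and depth $n^{O(1)}$, and can be printed from $C$ in space $n^{O(1)}$.

The embedding is *polynomial* if $N\le2^{O(n)}$.

**Lemma 2.5.** *If a problem embeds circuits, every acceleration of it forces a weak collapse. If the embedding is polynomial, every acceleration forces a strong collapse.*

The proof is in Appendix C.

An optimization instance consists of a domain and a circuit of polylogarithmic depth that evaluates the objective and a subgradient to $O(\log N)$ bits of precision. The algorithm may inspect this circuit. Domains are products of scaled simplices and possibly a half-line, so one projected gradient step has polylogarithmic depth. For bounded domains, $R$ bounds the Euclidean norm of feasible points. An objective is $L$-smooth if its gradient is $L$-Lipschitz on the domain.

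The duality gap of an output $(x,y)$ against a comparator $(x^*,y^*)$ is
$$G(x^*,y^*)=f(x,y^*)-f(x^*,y).$$
An $\varepsilon$-saddle point has gap at most $\varepsilon$ against every feasible comparator.

## 3 Construction and main results

We begin with smooth games, where the idea is easiest to see. We then treat unbounded gradients, and finally give a local version of the construction that produces fully explicit instances.

Fix a circuit $C$ as in Definition 2.4. A *configuration* $c\in\{0,1\}^{2^n}$ holds one bit per gate. The map $U_j$ acts on each gate of depth exactly $j$: it adds to that gate's bit, modulo two, the gate's function of its predecessors' bits. Thus $U_j$ is an involution computable in constant depth. Let $c_0$ hold $\xi$ at the inputs and zero elsewhere, and set $c_j=U_jc_{j-1}$. Then $c_D$ contains $C(\xi)$.

For finite sets $Z$ and $\Sigma$, define
$$\mathcal S(Z,\Sigma)=\Big\{x\in\mathbb R_+^{Z\times\Sigma}:\sum_\sigma x(z,\sigma)\le1\ \text{ for all } z\Big\},\qquad \langle x,y\rangle=\frac1{|Z|}\sum_{z,\sigma}x(z,\sigma)y(z,\sigma).$$
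We always take $|Z|$ to be a power of four, so scaling by a power of two gives the standard inner product. Points of $\mathcal S$ have norm at most one. A *word* $w:Z\to\Sigma$ is represented by its indicator $e_w\in\mathcal S$, and $\langle e_w,e_{w'}\rangle$ is the fraction of positions where $w$ and $w'$ agree.

### 3.1 Smooth convex-concave games

**Theorem 3.1.** *Consider finding an $\varepsilon$-saddle point of an $L$-smooth convex-concave function, with $\tau=LR^2/\varepsilon$. Every acceleration forces a strong collapse.*

*Proof sketch.* Encode each configuration $c$ as a Reed–Solomon word with indicator $e_c$. Each player chooses $D$ points of $\mathcal S$, and we fix $x_0=e_{c_0}$. The objective is
$$f(x,y)=\sum_{j=1}^D\Big[\sum_c\psi\big(\langle x_{j-1},e_c\rangle,\langle y_j,e_{U_jc}\rangle\big)-\langle x_j,y_j\rangle\Big].\tag{1}$$
Here $\psi(a,b)$ is a smooth convex-concave approximation of $ab$ that vanishes near the origin. It lets the max player punish any weight on $c$ in $x_{j-1}$ that is not matched by weight on $U_jc$ in $x_j$.

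The inner sum has exponentially many terms, but a feasible point correlates noticeably with only a few words. Those words are nearly orthogonal, which gives $L=O(1)$. List decoding finds them, which gives a shallow gradient circuit. A small constant duality gap forces $x_D$ to reveal $c_D$. Since $R^2=2D$, we get $\tau=O(D)$. Appendix A.1 has the full proof. ∎

### 3.2 Sub-bilinear games

Following Neu and Okolo (2024), call a convex-concave $f$ *sub-bilinear* if its partial subgradients satisfy $\|g_x\|^2\le\|y\|^2+1$ and $\|g_y\|^2\le\|x\|^2+1$. Started at the origin, their method achieves
$$G(x^*,y^*)\le\varepsilon\big(\|x^*\|^2+\|y^*\|^2+1\big)\quad\text{for all feasible }(x^*,y^*)\tag{2}$$
in $O(1/\varepsilon^2)$ iterations, even on unbounded domains.

**Theorem 3.2.** *Consider achieving (2) for sub-bilinear games, with $\tau=1/\varepsilon^2$. Every acceleration forces a strong collapse. So does every parallel algorithm of depth $\log^{O(1)}N$ that guarantees $G(x^*,y^*)\le(\|x^*\|+\|y^*\|+1)/24$ for all comparators.*

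The proof is in Appendix A.2. Neu and Okolo ask whether the squared norms in their bounds can be replaced by norms. For the sub-bilinear class, and under our hypothesis, the second statement excludes this at every dimension-free rate, even with exact gradients.

### 3.3 Explicit objectives

The objectives above need a decoder inside their gradient circuits. To obtain instances that can be written out in full, we split each step of the computation into local steps with few possible words. The next lemma is a standard variant of the protocol of Goldwasser, Kalai and Rothblum (2015), recast for our purposes.

Let $\mathbb F$ be the field with $q$ elements, where $q$ is a power of four. Let $\Sigma=\mathbb F^2$, and let $\mathcal W$ be the set of the $q^6$ polynomial maps $\mathbb F\to\Sigma$ of degree at most two. Distinct words in $\mathcal W$ agree in at most two positions.

**Lemma 3.3.** *Let $T=(D+1)(2n+1)$. There are sets $Z_0,\dots,Z_T$, each of the form $\mathbb F^i$ with $i\le4n$, and maps*
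$$\nu_j:Z_j\times\mathbb F\to Z_{j-1},\qquad\omega_j:Z_j\times\mathcal W\to\Sigma\qquad(1\le j\le T),$$
*computable from $C$ in space $(n\log q)^{O(1)}$. Each $\nu_j$ sends the uniform distribution to the uniform distribution. For each input $\xi$ there are labelings $\lambda_j:Z_j\to\Sigma$ such that:*

1. *For $j\geq1$ and $z\in Z_j$, the map $w_{j,z}:\zeta\mapsto\lambda_{j-1}(\nu_j(z,\zeta))$ lies in $\mathcal W$, and $\lambda_j(z)=\omega_j(z,w_{j,z})$.*
2. *Each bit of $\lambda_0$ is a fixed parity of bits of $\xi$.*
3. *The labeling $\lambda_T$ is constant, equal to $(C(\xi),C(\xi))$.*

The proof is in Appendix A.3. As a first use, consider objectives that are explicit weighted sums of terms
$$\big(\|(A_ix-b_i)_+\|_2-x_{k(i)}\big)_+^2,\tag{3}$$
where $x_{k(i)}$ is a single coordinate.

**Theorem 3.4.** *Consider minimizing an $L$-smooth convex function to accuracy $\varepsilon$, with $\tau=\sqrt{LR^2/\varepsilon}$. Every acceleration forces a weak collapse, even if it handles only objectives listed term by term in the form (3).*

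The proof is in Appendix A.4.

## 4 Application to Average-Reward Markov Decision Processes

Consider a finite MDP with rewards $r\in[0,1]$ and transition matrix $P$, both given as tables. Write $(Ev)(s,a)=v(s)$. We restrict attention to MDPs in which every stationary policy $\pi$ has a single recurrent class. Such a policy has a scalar gain $\rho^\pi$ and a bias function $h^\pi$, unique up to a constant (Puterman, 1994). The span of $h^\pi$ is $\max h^\pi-\min h^\pi$. The task is to output a stationary policy, possibly randomized, with $\rho^\pi\ge\rho^*-\varepsilon$.

**Theorem 4.1.** *Consider finding an $\varepsilon$-optimal policy when all policies have bias span at most a known $H$, with $\tau=H/\varepsilon$. Every acceleration forces a weak collapse. This holds even for MDPs with two actions and transition probabilities in $\{0,\frac12,1\}$. It continues to hold if we also fix $\varepsilon=1/27$, or instead fix $H=2$.*

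In particular, under our hypothesis a depth bound $H^a\varepsilon^{-b}\log^{O(1)}N$ requires $a\ge1$ and $b\ge1$. The same is true of the iteration bound of any method whose iterations have polylogarithmic depth. This covers policy evaluation and general linear solves, and hence policy iteration, natural policy gradient and Newton-type methods. It also covers planning with a generative model, which can be simulated from the table.

The MDP plays out Lemma 3.3. A state records a claim "$\lambda_j(z)=\sigma$". The agent justifies the claim by spelling out a word, and a random transition tests that word at one position. A true claim can be defended all the way to level zero, whereas a false claim almost always leads to another false claim. The same instances give two further results.

**Corollary 4.2.** *Every acceleration of either of the following problems forces a weak collapse.*

1. *Finding a policy of a $\gamma$-discounted MDP whose value is within $\frac1{100(1-\gamma)}$ of optimal at every state, with $\tau=1/(1-\gamma)$.*
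2. *Finding an $\varepsilon$-saddle point of $\min_{v\in[-1,1]^d}\max_{\mu\in\Delta}\langle\mu,Mv+r\rangle$, where $\Delta$ is the probability simplex and the rows of the given matrix $M$ have $\ell_1$-norm at most two, with $\tau=1/\varepsilon$.*

The proofs are in Appendix B.

## 5 Discussion

Our results transfer several tight rates from the oracle model to unrestricted parallel computation. They are a barrier even for a reader who doubts the hypothesis. By the proof of Lemma 2.5, a uniform acceleration would place P inside sublinear space, and the space hierarchy theorem would then give P ≠ PSPACE.

The results have limits. They are conditional, and they concern depth rather than sequential running time. They address bounds that are polylogarithmic in the instance size, so they are consistent with interior-point methods, whose iteration counts grow with the dimension. The explicit instances have quasi-polynomial size, so for them we do not exclude depth $\tau^{1-c}N^{o(1)}$.

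The main question left open is whether tabular MDPs admit a polynomial embedding. That would strengthen Theorem 4.1 to EXP = PSPACE. We also leave open the exponent for matrix games in which both players use a single simplex.

Several ingredients come from earlier work. Lemma 3.3 rests on the sum-check protocol of Lund et al. (1992), as used by Goldwasser, Kalai and Rothblum (2015). Viewing public-coin proofs as decision processes goes back to Papadimitriou (1985) and Condon (1989), and Fortnow and Lund (1993) gave small-space public-coin proofs for all of P. The decoder is that of Sudan (1997). Restricted to the true computation, our objectives reduce to versions of the chains of Nemirovski (1994), Nesterov (2004) and Ouyang and Xu (2021). Amplifying a small improvement by self-composition appears in Allender and Koucký (2010) and Lipton and Williams (2013). Our contribution is to build convex problems and MDPs from these ingredients with parameters that match the known algorithms, and to derive the tight exponents from a qualitative hypothesis.

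## References

- E. Allender and M. Koucký. Amplifying lower bounds by means of self-reducibility. *J. ACM*, 2010.
- A. Borodin, J. von zur Gathen and J. Hopcroft. Fast parallel matrix and GCD computations. *Information and Control*, 1982.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- A. Condon. *Computational Models of Games*. MIT Press, 1989.
- L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.
- J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
- L. Fortnow and C. Lund. Interactive proof systems and alternating time-space complexity. *Theoret. Comput. Sci.*, 1993.
- S. Goldwasser, Y. T. Kalai and G. Rothblum. Delegating computation: interactive proofs for muggles. *J. ACM*, 2015.
- Y. T. Kalai, R. Raz and O. Regev. On the space complexity of linear programming with preprocessing. *ITCS*, 2016.
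- J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. *ICLR*, 2025.
- R. Lipton and R. Williams. Amplifying circuit lower bounds against polynomial time, with applications. *Comput. Complexity*, 2013.
- C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.
- K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- G. Neu and N. Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. *ICML*, 2024.
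- Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- C. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 1985.
- C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*, 2017.
- M. Sudan. Decoding of Reed–Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.
- M. Zurek and Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.
- M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## A Proofs of results in Section 3

By Lemma 2.5, it suffices to construct embeddings. The tables and circuits below are given by explicit formulas. Gate depths can be computed in space $O(n^2)$, and the required primes and field representations can be found by exhaustive search in space $O(n)$. Everything can therefore be printed in space $n^{O(1)}$.

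In A.1 and A.2 we use the following parameters:

- $\theta$ is the power of two in $(\frac1{32D},\frac1{16D}]$.
- $m$ is the least power of four with $m\ge32\cdot2^n/\theta^3$.
- $p$ is a prime in $(m,2m)$.

Put $\mathcal S=\mathcal S(\{0,\dots,m-1\},\mathbb F_p)$. The word of a configuration $c$ is the polynomial $P_c$ with coefficient vector $c$, and $e_c$ is its indicator. Distinct words agree on a fraction at most $2^n/m\le\theta^2/4$, so Lemma C.1 applies. Since $D\le2^n$, we have $m=2^{O(n)}$.

For $x\in\mathcal S^D$, write $t_j=\langle x_j,e_{c_j}\rangle$, with $t_0=1$. Let $e^*=(e_{c_1},\dots,e_{c_D})$, so that $\|e^*\|^2=D$. If $t_D\ge3/4$, then by Lemma C.1(c), $c_D$ is the only configuration whose correlation with $x_D$ is at least $3/4$. Lemma C.2 finds it, and hence $C(\xi)$. So it is enough to show that every valid solution has $t_D\ge3/4$.

### A.1 Complete proof of Theorem 3.1

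Define
$$\phi(t)=\begin{cases}0&t\le\theta,\\(t-\theta)^2/(2\theta)&\theta\le t\le2\theta,\\t-3\theta/2&t\ge2\theta,\end{cases}\qquad\chi(t)=t-\phi(t),$$
$$\psi(a,b)=ab-\chi(a)\chi(b)-\tfrac{3\theta}2\phi(b).$$
On $[0,1]$ we have $0\le\chi\le3\theta/2$ and $0\le\chi'\le1$, and almost everywhere $0\le\phi''\le1/\theta$. Thus $\psi$ is continuously differentiable, and almost everywhere on $[0,1]^2$,
$$\psi_{aa}=\phi''(a)\chi(b)\in[0,\tfrac32],\qquad\psi_{bb}=\phi''(b)\big(\chi(a)-\tfrac{3\theta}2\big)\in[-\tfrac32,0],\qquad\psi_{ab}\in[0,1].$$
Hence $\psi$ is convex-concave and $\frac52$-smooth there. It vanishes on $[0,\theta]^2$ together with its gradient. Substitution also gives
$$ab-\tfrac{3\theta}2\le\psi(a,b)\le ab,\tag{4}$$
$$\psi(a,b)=\phi(a)b\ge0\ \text{ if }b\le\theta,\qquad\psi(a,b)=\big(a-\tfrac{3\theta}2\big)\phi(b)\le0\ \text{ if }a\le\theta.\tag{5}$$

Define $f$ on $\mathcal S^D\times\mathcal S^D$ by (1). Every term is convex-concave, so $f$ is too.

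**Smoothness.** Fix two feasible points. For each $j$, let $I_j$ contain the configurations $c$ for which either argument of $\psi$ in (1) is at least $\theta$ at either point. Since $U_j$ is a bijection, Lemma C.1(a) gives $|I_j|\le8/\theta$. All other terms have zero gradient at both points.

By Lemma C.1(b), the linear map from $(x_{j-1},y_j)$ to the arguments of the terms in $I_j$ has squared norm at most two. Different values of $j$ use different blocks of variables. The $\psi$ terms therefore contribute at most $2\cdot\frac52$ to the Lipschitz constant of the gradient, and the bilinear terms contribute one. So $L=6$ is valid.

**Evaluation.** Apply Lemma C.2 to $x_{j-1}$ and to $y_j$, and apply $U_j^{-1}=U_j$ to the second list. The union of the two lists contains every term with nonzero value or gradient. This gives an evaluation circuit of size $2^{O(n)}$ and depth $n^{O(1)}$. The input $\xi$ enters its description only through the constants $c_0$.

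**Solutions.** Consider $f(x,e^*)$. The terms with $c\ne c_{j-1}$ have second argument at most $\theta$, so they are nonnegative by (5). Applying (4) to the remaining terms,
$$f(x,e^*)\ge\sum_{j=1}^D\big(t_{j-1}-\tfrac{3\theta}2-t_j\big)\ge1-t_D-\tfrac3{32}.$$
In $f(e^*,y)$, the terms with $c\ne c_{j-1}$ are nonpositive by (5). By (4), the term with $c=c_{j-1}$ is at most $\langle y_j,e_{c_j}\rangle$, which the bilinear term cancels. Thus $f(e^*,y)\le0$.

A $\frac18$-saddle point therefore has $t_D\ge1-\frac18-\frac3{32}>\frac34$. With $R^2=2D$ we get $\tau=96D$, so this is a polynomial embedding. ∎

### A.2 Proof of Theorem 3.2

On $\mathcal S^D\times[0,\infty)$, define
$$f(x,y)=y\,g(x),\qquad g(x)=\max\Big\{0,\ \max_{1\le j\le D}(1-t_j-j\theta)\Big\}.$$
The function $g$ is convex and $1$-Lipschitz, with values in $[0,1]$. Hence $f$ is sub-bilinear.

**Evaluation.** Although $g$ is defined through the whole computation, it can be evaluated in small depth. Let $J$ be the first index with $t_J<\theta$, or $J=D$ if there is none. For $j>J$,
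$$1-t_j-j\theta\le1-\theta-J\theta<1-t_J-J\theta,$$
so only the indices $j\le J$ matter.

Apply Lemma C.2 to all the $x_j$ in parallel, and let list zero be $\{c_0\}$. Link each $c$ in list $j-1$ to $U_jc$ whenever that configuration is in list $j$. The path starting at $c_0$ contains $c_0,\dots,c_{J-1}$, and pointer doubling finds it in depth $n^{O(1)}$. One more step gives $c_J$. These configurations determine $g(x)$ and a subgradient.

**Solutions.** Use the comparator $x^*=e^*$, $y^*=\sqrt D$. Since $g(e^*)=0$, the gap equals $\sqrt D\,g(x)$. Take $\varepsilon=1/(24\lceil\sqrt D\rceil)$. Then (2) implies
$$g(x)\le\varepsilon(2D+1)/\sqrt D\le\tfrac18,$$
so $t_D\ge1-\frac1{16}-\frac18>\frac34$. As $\tau=O(D)$, this is a polynomial embedding.

The guarantee with unsquared norms also gives $g(x)\le(2\sqrt D+1)/(24\sqrt D)\le\frac18$. An algorithm of polylogarithmic depth with that guarantee can thus replace the acceleration in the proof of Lemma 2.5. ∎

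### A.3 Proof of Lemma 3.3

Index the gates by $\{0,1\}^n$. Append a configuration $c_{D+1}$ in which every bit equals $C(\xi)$. Along the true computation, for $1\le i\le D+1$ and each gate $g$,
$$c_i(g)=\beta_{i,g}\big(c_{i-1}(a_{i,g}),\,c_{i-1}(b_{i,g})\big).$$
The indices $a_{i,g},b_{i,g}$ and the multilinear polynomial $\beta_{i,g}$ over $\mathbb F_2$ depend only on $C$.

For a Boolean vector $g$, let $\delta_g$ be the multilinear polynomial equal to one at $g$ and zero elsewhere on the Boolean cube. Put $V_i=\sum_gc_i(g)\delta_g$. For $s=(s',s'')\in\mathbb F^{2n}$, write $\bar V_i(s)=(V_i(s'),V_i(s''))\in\Sigma$.

For $s,u\in\mathbb F^{2n}$ and $\sigma\in\Sigma$, define
$$\Gamma_i(s,u,\sigma)=\sum_g\big(\delta_g(s'),\delta_g(s'')\big)\,\delta_{(a_{i,g},b_{i,g})}(u)\,\beta_{i,g}(\sigma).$$
This does not depend on $\xi$, and
$$\bar V_i(s)=\sum_{u\in\{0,1\}^{2n}}\Gamma_i\big(s,u,\bar V_{i-1}(u)\big).\tag{6}$$
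As a polynomial in $u$, the summand has degree at most two in each coordinate. Indeed, a coordinate occurs linearly in the factor $\delta_{(a_{i,g},b_{i,g})}$, and linearly in just one component of $\bar V_{i-1}(u)$.

Start with $Z_0=\mathbb F^{2n}$ and $\lambda_0=\bar V_0$. For each $i=1,\dots,D+1$, append $2n+1$ levels, indexed by $k=2n,2n-1,\dots,0$. At such a level, the positions are $z=(s,u_1,\dots,u_k)\in\mathbb F^{2n+k}$, and the label of $z$ is
$$\sum_{u_{k+1},\dots,u_{2n}\in\{0,1\}}\Gamma_i\big(s,u,\bar V_{i-1}(u)\big).$$
By (6), the labeling at $k=0$ is $\bar V_i$. The maps are as follows.

- For $k=2n$, set $\nu(z,\zeta)=u$ and $\omega(z,w)=\Gamma_i(s,u,w(0))$. The word in property 1 is the constant $\bar V_{i-1}(u)$.
- For $k<2n$, set $\nu(z,\zeta)=(z,\zeta)$ and $\omega(z,w)=w(0)+w(1)$. The word in property 1 has degree at most two by the observation above.

In both cases $\nu$ preserves uniformity and property 1 holds. Property 2 holds because $V_0$ is linear in $c_0$ and the field has characteristic two. Property 3 follows from $\sum_g\delta_g=1$. ∎

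### A.4 Proof of Theorem 3.4

Let $\theta$ be the power of two in $(\frac1{32T},\frac1{16T}]$. Apply Lemma 3.3 with $q$ the least power of four satisfying $q\ge8/\theta^2$. Then Lemma C.1 applies to $\mathcal W$.

The variables are $x_j\in\mathcal S(Z_j,\Sigma)$ for $1\le j\le T$, and we fix $x_0=e_{\lambda_0}$. For $z\in Z_j$, define the local view $x_{j-1}^z\in\mathcal S(\mathbb F,\Sigma)$ by
$$x_{j-1}^z(\zeta,\sigma)=x_{j-1}(\nu_j(z,\zeta),\sigma).$$
Since $\nu_j$ preserves uniformity, this linear map is an isometry: $\mathbb E_z\|x^z_{j-1}\|^2=\|x_{j-1}\|^2$, with $z$ uniform.

Let $h(u,t)$ be twice the squared distance from $(u,t)$ to the convex cone $\{(u,t):\|u_+\|_2\le t\}$. It is convex and $4$-smooth, and it depends on $u$ only through $\|u_+\|_2$. For $t\ge0$ it equals $(\|u_+\|_2-t)_+^2$. Define
$$f(x)=\sum_{j=1}^T\mathbb E_{z\in Z_j}\sum_{\sigma\in\Sigma}h\Big(\big(\langle x_{j-1}^z,e_w\rangle-\theta\big)_{w:\,\omega_j(z,w)=\sigma},\ x_j(z,\sigma)\Big).$$
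This function is convex and has the form (3). Its description has length $q^{O(n)}=2^{O(n\log(Dn))}$. It depends on $\xi$ only through $\lambda_0$, so it can be computed from $\xi$ in depth $n^{O(1)}$.

**Smoothness.** Fix two feasible points. For each $(j,z)$, delete the words whose correlation with the local view is below $\theta$ at both points. This changes neither gradient. By Lemma C.1(a), fewer than $4/\theta$ words remain. By Lemma C.1(b) and the isometry, the linear map from $x$ to the remaining arguments of $h$ has squared norm at most $2+1$. Hence $L=12$ is valid.

**Solutions.** At $x_j=e_{\lambda_j}$, each local view is $e_{w_{j,z}}$. Only the word $w_{j,z}$ has correlation above $\theta$, and $x_j(z,\omega_j(z,w_{j,z}))=1$. Thus $\min f=0$.

For any feasible $x$, put $t_j=\langle x_j,e_{\lambda_j}\rangle$. Uniformity gives $\mathbb E_z\langle x^z_{j-1},e_{w_{j,z}}\rangle=t_{j-1}$. Keep only $\sigma=\lambda_j(z)$ and $w=w_{j,z}$ in the definition of $f$, and apply Jensen's inequality twice:
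$$f(x)\ge\sum_{j=1}^T(t_{j-1}-\theta-t_j)_+^2\ge\frac{(1-\theta T-t_T)_+^2}T.$$
With $\varepsilon=1/(64T)$, every valid solution has $t_T>3/4$. So $(C(\xi),C(\xi))$ is the only label with average mass above $1/2$ in $x_T$. Since $R^2=T$, we have $\tau\le28T$, and this is an embedding. ∎

## B Analysis for the MDP Setting

### B.1 The instance

Apply Lemma 3.3 with $q=2^k$ the least power of four satisfying $q\ge8T$. Put $K=7kT$, choose an integer $B$ with $1\le B\le K$, and let $\Lambda=1+K+B\le3K$.

The MDP returns to a root state exactly every $\Lambda$ steps. Rewards are zero unless stated otherwise. The root has two actions.

- The *safe* action leads through $K$ idle states, and then through $B$ states with reward $1/2$.
- The *test* action leads to the claim $(T,z_0,(1,1))$, for a fixed $z_0\in Z_T$.

At a claim $(j,z,\sigma)$ with $j\ge1$, the agent first spells a word $w\in\mathcal W$ using $6k$ binary actions. Then $k$ fair coin flips spell an element $\zeta\in\mathbb F$. Intermediate states record the claim and the bits spelled so far. What happens next depends on the word.

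- If $\omega_j(z,w)=\sigma$, the process moves to the claim $(j-1,\nu_j(z,\zeta),w(\zeta))$.
- Otherwise it follows a path of zero rewards that reaches the root on schedule.

A claim $(0,z,\sigma)$ is the first of $B$ consecutive states with reward $\mathbb I\{\sigma=\lambda_0(z)\}$, after which the process returns to the root.

There are $q^{O(n)}$ states, two actions, and transition probabilities in $\{0,\frac12,1\}$. Only the rewards depend on $\xi$. By property 2 of Lemma 3.3, they can be computed in depth $n^{O(1)}$. Every policy has a single recurrent class, because every trajectory returns to the root.

Call a claim $(j,z,\sigma)$ *true* if $\sigma=\lambda_j(z)$.

**Lemma B.1.** *From a true claim, some stationary policy reaches a true claim at level zero with probability one. From a false claim at level $j$, every policy does so with probability at most $2j/q$.*

*Proof.* At a true claim, spelling $w_{j,z}$ passes the check and leads to a true claim for every $\zeta$. At a false claim, any word that passes the check differs from $w_{j,z}$. The two words agree for at most two values of $\zeta$, so the next claim is true with probability at most $2/q$. Induction on $j$ completes the proof. ∎

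Let $Bm^\pi$ be the expected reward of $\pi$ per cycle, and let $m^*=\max_\pi m^\pi$.

- If $C(\xi)=1$, the initial claim is true and $m^*=1$. A policy that tests with probability at most $1/2$ has $m^\pi\le3/4$.
- If $C(\xi)=0$, testing succeeds with probability at most $2T/q\le1/4$, and $m^*=1/2$. A policy that tests with probability at least $1/2$ has $m^\pi\le3/8$.

Consequently,
$$m^\pi>m^*-\tfrac18\quad\Longrightarrow\quad C(\xi)=\mathbb I\{\pi(\text{test}\mid\text{root})>\tfrac12\}.\tag{7}$$

### B.2 Proof of Theorem 4.1

The gain is $\rho^\pi=Bm^\pi/\Lambda$. Normalize the bias to vanish at the root. Then $h^\pi(s)$ is the expected sum of $r-\rho^\pi$ from $s$ until the next visit to the root. The rewards collected on the way sum to at most $B$, and $\rho^\pi\Lambda\le B$. Hence $h^\pi\in[-B,B]$, and $H=2B$ is valid for every policy.

Set $\varepsilon=B/(27K)\le B/(9\Lambda)$. An $\varepsilon$-optimal policy has $m^\pi\ge m^*-1/9$, so it reveals $C(\xi)$ by (7). Moreover,
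$$\tau=H/\varepsilon=54K\le Dn^{O(1)}.$$
This is an embedding. The choice $B=K$ gives $\varepsilon=1/27$, and the choice $B=1$ gives $H=2$. ∎

### B.3 Proof of Corollary 4.2

For the discounted problem, take $B=K$ and $\gamma=1-1/\Lambda$. The value of $\pi$ at the root is $\alpha m^\pi$, where
$$\alpha=\frac{\sum_{t=K+1}^{\Lambda-1}\gamma^t}{1-\gamma^\Lambda}\ge\frac Be\ge\frac\Lambda9.$$
An error of $\Lambda/100$ is less than $\alpha/8$, so (7) applies. Here $\tau=\Lambda$.

For the game, take $B=1$ and $M=P-E$, so that the objective is the Lagrangian $\mathcal L$. Let $h^*(s)$ be the largest expected sum of $r-\rho^*$ from $s$ until the next visit to the root. As in B.2, $h^*\in[-1,1]$. It vanishes at the root, and backward induction gives $r+Mh^*\le\rho^*\mathbf 1$. The stationary distribution $\mu^*$ of an optimal policy satisfies $\mathcal L(v,\mu^*)=\rho^*$ for all $v$. The value of the game is therefore $\rho^*$.

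This value is $1/\Lambda$ if $C(\xi)=1$ and $1/(2\Lambda)$ otherwise. An $\varepsilon$-saddle point $(v,\mu)$ satisfies $\rho^*\le\max_i(r+Mv)_i\le\rho^*+\varepsilon$. For $\varepsilon=1/(27K)$, this distinguishes the two cases, and $\tau=27K$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** *Let $\theta\le1/2$ be a power of two. Consider a family of words $Z\to\Sigma$, any two of which agree on a fraction at most $\theta^2/4$ of the positions.*

*(a) For $x\in\mathcal S(Z,\Sigma)$, fewer than $2/\theta$ words satisfy $\langle x,e_w\rangle\ge\theta$.*

*(b) For any set $I$ of at most $8/\theta$ words and any $x\in\mathbb R^{Z\times\Sigma}$, we have $\sum_{w\in I}\langle x,e_w\rangle^2\le2\|x\|^2$.*

*(c) For $x\in\mathcal S(Z,\Sigma)$, at most one word satisfies $\langle x,e_w\rangle\ge3/4$.*

*Proof.* Take $k$ distinct words, and let $k_{z,\sigma}$ count those with $w(z)=\sigma$. Using $k_{z,\sigma}\le1+\binom{k_{z,\sigma}}2$, we obtain the Johnson-type bound
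$$\sum_w\langle x,e_w\rangle=\mathbb E_z\sum_\sigma k_{z,\sigma}\,x(z,\sigma)\le1+\binom k2\frac{\theta^2}4\qquad(x\in\mathcal S).$$
For $k=2/\theta$, the right side is less than $2=k\theta$, which proves (a). For $k=2$, it is less than $3/2$, which proves (c). For (b), the Gram matrix of $I$ has absolute row sums at most $1+(8/\theta)(\theta^2/4)\le2$, so its norm is at most two. ∎

**Lemma C.2 (cf. Sudan, 1997).** *With the parameters of A.1 and A.2, a circuit of size $2^{O(n)}$ and depth $n^{O(1)}$ maps $x\in\mathcal S$ to the list of all configurations $c$ with $\langle x,e_c\rangle\ge\theta$.*

*Proof.* Call $(z,\sigma)$ *heavy* if $x(z,\sigma)\ge\theta/2$. There are at most $2m/\theta$ heavy points. If $\langle x,e_c\rangle\ge\theta$, then $(z,P_c(z))$ is heavy for at least $\theta m/2$ values of $z$.

A polynomial $Q(z,y)$ with $\deg_zQ<\theta m/4$ and $\deg_yQ\le8/\theta^2$ has more than $2m/\theta$ coefficients. Some nonzero such $Q$ therefore vanishes at all heavy points. We can find one because a basis of the kernel of a matrix over $\mathbb F_p$ is computable by uniform circuits of polynomial size and polylogarithmic depth (Borodin et al., 1982; Mulmuley, 1987).

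For each required $c$, the polynomial $Q(z,P_c(z))$ has degree less than $\theta m/4+8\cdot2^n/\theta^2\le\theta m/2$. It has at least $\theta m/2$ zeros, so it vanishes identically.

Let $i$ be the multiplicity of $P_c$ as a root of $Q$. Since $i\le8/\theta^2<p$, it is a simple root of $Q_i=\partial_y^{i-1}Q$. The polynomial $\partial_yQ_i(z,P_c(z))$ is nonzero and has degree less than $m$, so it is nonzero at some position $z_0$. Newton's iteration for $Q_i$ on power series in $z-z_0$, started at $P_c(z_0)$, doubles the number of correct coefficients at each step. It recovers $P_c$ in $n$ steps, each of depth $n^{O(1)}$.

Run this iteration in parallel for all choices of $i$, $z_0$ and the starting value. Keep the distinct results that encode configurations with correlation at least $\theta$. ∎

### C.1 The proof of Lemma 2.5

**One round.** Let $C$ have at most $2^n$ gates and depth $D$. Compose the encoding circuit, the acceleration and the decoding circuit. The result computes $C(\xi)$ with probability at least $2/3$.

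If the acceleration is randomized, take the majority of $O(2^n)$ independent copies. The error on each input is then below $2^{-2^n}$. There are at most $2^{2^n}$ inputs, so some fixed choice of random bits works for all of them. The majority adds depth $O(n)$.

Since $D\le2^n$, we have $\log N=O(n^2)$. Hence, for a constant $A$, there is a circuit $C'$ equivalent to $C$ with
$$\log\operatorname{size}(C')\le An\log(Dn),\qquad\operatorname{depth}(C')\le D^{1-c}n^A.\tag{8}$$
For a polynomial embedding, the first bound improves to $An$.

**Iteration.** Repeat this transformation $k=\lceil(\ln n)/c\rceil$ times. After $i$ rounds, the size is at most $2^{n_i}$ and the depth is at most $2^{d_i}$, where $n_0=d_0=n$ and
$$n_{i+1}=\lceil An_i(d_i+\log n_i)\rceil,\qquad d_{i+1}=(1-c)d_i+A\log n_i.$$

For large $n$, we claim that $d_i\le n$ and $n_i\le n^{2i+1}$ for all $i\le k$. If both bounds hold at step $i$, then $\log n_i=O(\log^2n)\le cn/A$. This gives $d_{i+1}\le n$ and $n_{i+1}\le n^2n_i$, proving the claim by induction. It follows that
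$$d_k\le(1-c)^kn+\frac Ac\max_{i\le k}\log n_i=O(\log^2n).$$
The final circuit thus has depth $n^{O(\log n)}$. For a polynomial embedding we may take $n_i\le\lceil A\rceil^in=n^{O(1)}$, and the final depth is $n^{O(1)}$.

Polynomial-size circuits on $\ell$ inputs have $n=O(\log\ell)$. This gives the statements about circuits in Definition 2.3.

**Uniform algorithms.** In the uniform case, round $i$ is a transformation computable in space $n_i^{O(1)}$. Compose the rounds by recomputing each bit of an intermediate circuit whenever it is needed. Evaluate the final circuit by depth-first traversal, storing only the current path. The total space is $n^{O(\log n)}$, or $n^{O(1)}$ for a polynomial embedding.

On inputs of length $\ell$, a language in EXP has circuits with $n=\ell^{O(1)}$ that can be printed in polynomial space. It therefore lies in $\mathrm{DSPACE}(\ell^{O(\log\ell)})$, and in PSPACE when the embedding is polynomial. ∎
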